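# Replacing Trial Subjects with Untrusted Synthetic Units: An Equivalence with Honest Confidence Sets under Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

How many subjects of a randomized trial can be replaced by units from a language model that may be wrong? We let a trial planned for $m$ i.i.d. subjects stop early and fill in its dataset by any method. The released records must be within total variation $\delta$ of the planned trial, whatever the quality of the language model. For every statistical model with bounded likelihood ratios and small fixed $\delta$, we show that saving $j$ subjects is equivalent to producing an honest confidence set for the population of radius $\sqrt m/j$. The equivalence holds population by population, up to constants in the radius and error level and a factor of two in the sample size. For parallel click experiments with $k$ arms in total, comparable click rates and at least one expected click per arm, a perfect language model replaces a fraction of order $k^{-1/4}$ of the subjects. The fraction falls to $k^{-1/2}$, the order available with no language model, once its errors reach the trial's standard error. For many parallel Gaussian tests we find the exact limiting trade-off between savings and validity.

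**CCS Concepts:** Mathematics of computing → Probability and statistics; General and reference → Experimentation.

## 1 Introduction

Online platforms run many A/B tests at once, and each needs a large audience. Large language models (LLMs) can imitate users at little cost, so it is natural to let them stand in for part of that audience.

Shankar and Fiterau [2024] pursue this idea through prediction-powered inference. They seek a method that helps for any quality of LLM and survives a shift between simulated and real users. Their analysis concerns the asymptotic variance of a chosen estimator. It also assumes that the covariates and LLM responses of synthetic units have the same law as those of real units. When the LLM invents its own users, that assumption is itself a claim about LLM quality.

We study the underlying question directly. Synthetic units *replace* real ones if every analysis of the resulting dataset behaves as it would have on the full trial. This must hold even when the LLM is wrong, although we ask for savings only when it is accurate. The number of real subjects therefore has to depend on the data. Bounds for a fixed sample size, such as those of Axelrod et al. [2020, 2022], cannot measure the benefit, because an untrusted generator does not change a worst-case problem.

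**Contribution.** We consider i.i.d. units and procedures that release full records and never enroll more subjects than planned.

- For models with bounded likelihood ratios, every valid procedure implicitly certifies an estimate of the whole population. On the event that it saves $j$ subjects, the population can be estimated to accuracy of order $\sqrt m/j$ (Theorem 2). This covers any use of prompting, fine-tuning or bias correction.
- Conversely, such a certificate gives a valid procedure (Proposition 1). The two results determine the possible savings on any set of populations (Corollary 3). Their dependence on the tolerance differs: one has $\delta$ and the other $\sqrt\delta$.
- For parallel click experiments with comparable rates and at least one expected click per arm, we find the order of the savings as a function of LLM error. One procedure attains it without knowing that error (Theorem 4).
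- For a growing number of Gaussian tests and a correct LLM, we find the exact limiting trade-off (Theorem 6).

## 2 Preliminaries

### 2.1 Notation

A real unit is a record $W=(X,Z,Y)$ of covariates, randomized treatment and outcome, with values in a standard Borel space $\mathcal W$. The record contains everything observed about the unit. Units $W_1,W_2,\dots$ are i.i.d. from an unknown $P$ in a model $\mathcal P$, and the planned trial has law $P^m$.

**Assumption A.** There are a probability measure $\nu$ and a constant $B\ge2$ such that every $P\in\mathcal P$ has a density $p$ in
$$\mathcal D=\Big\{f:\ \int f\,d\nu=1,\ \ 1/B\le f\le B\Big\}.$$

No smoothness, convexity or bound on dimension is required. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, $|\cdot|$ for the Euclidean norm, and $b=2\log B$. For $p,f\in\mathcal D$ we have $|\log(p/f)|\le b$ and
$$\frac{\|p-f\|^2}{B}\le\chi^2(p\|f)\le B\|p-f\|^2,\qquad \int p\log^2\frac pf\,d\nu\le4B^4\,\mathrm{KL}(p\|f).\tag{1}$$
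The last bound follows from $|\log p-\log f|\le B|p-f|$ and $\mathrm{KL}\ge\int(\sqrt p-\sqrt f)^2d\nu\ge\|p-f\|^2/(4B)$. We also use $\mathrm{KL}\le\chi^2$. Constants $C$ depend only on $B$ and may change between lines.

### 2.2 Synthetic Completions

The LLM is a fixed randomized program. Its random bits and those of the experimenter form a seed, which is independent of the units and has the same law under every $P$. Let $\mathcal F_t$ be generated by the seed and $W_1,\dots,W_t$.

A *completion* consists of a stopping time $T\le m$ and an $\mathcal F_T$-measurable dataset $\widetilde W\in\mathcal W^m$. It is *$\delta$-valid*, for $\delta\in(0,1)$, if
$$\mathrm{TV}\big(\mathrm{Law}_P(\widetilde W),\,P^m\big)\le\delta\qquad\text{for all }P\in\mathcal P.\tag{2}$$
It saves $m-T$ subjects. Under (2), the size and power of every test and the coverage of every interval change by at most $\delta$.

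A completion may generate any number of synthetic units, query the LLM on enrolled units, train on them, and edit their records. The LLM may describe some populations perfectly and others badly. Its quality can affect the law of $T$, but (2) must hold throughout.

### 2.3 Honest Certificates

A *certifier* takes $n$ real units and either abstains or answers with a density $\hat p\in\mathcal D$. It may be randomized. It is *$(\varepsilon,\eta)$-honest* if
$$\Pr\nolimits_P\big(\text{it answers and }\|\hat p-p\|>\varepsilon\big)\le\eta\qquad\text{for all }P\in\mathcal P.$$
This is an honest confidence set in the sense of Li [1989]: it is a ball of radius $\varepsilon$ when the certifier answers, and the whole model otherwise.

## 3 Our Method

We first turn a certificate into a completion. We then prove the main result, which recovers a certificate from any completion.

### 3.1 From Certificates to Completions

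The construction hides synthetic draws among real ones. This is the shuffling idea of Axelrod et al. [2020, 2022], with the number of draws chosen from the data.

> **Algorithm 1: Certify, then mix**
>
> 1. Enroll $n<m$ units and release them as the first $n$ records.
> 2. From these units and the LLM, compute $\hat p\in\mathcal D$ and $J\in\{0,\dots,m-n\}$.
> 3. If $J\ge1$, form $J$ disjoint blocks of $\ell=\lfloor(m-n)/J\rfloor$ remaining positions. Fill one uniformly chosen position in each block with a draw from $\hat p$.
> 4. Fill all other positions with new real units.

**Proposition 1.** *Under Assumption A, Algorithm 1 has $T=m-J$, and its total variation error under $P$ is at most*
$$\mathbb E_P\min\Big\{1,\ J\,\|\hat p-p\|\sqrt{B/(m-n)}\Big\}.$$
*In particular, for $j\le m-n$, an $(\varepsilon,\eta)$-honest certifier on $n$ units gives a completion that saves $j$ subjects whenever the certifier answers. This completion is valid with $\delta=\eta+j\varepsilon\sqrt{B/(m-n)}$.*

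*Proof.* Condition on steps 1 and 2, and suppose $J\ge1$. The likelihood ratio of one block with respect to $P^\ell$ is $\ell^{-1}\sum_i\hat p(w_i)/p(w_i)$. Its variance is $\chi^2(\hat p\|p)/\ell$. The blocks are independent and $\ell\ge(m-n)/(2J)$, so the total KL divergence is at most $2BJ^2\|\hat p-p\|^2/(m-n)$. Apply Pinsker's inequality and average. For the last claim, take $J=j$ when the certifier answers and $J=0$ otherwise. □

### 3.2 From Completions to Certificates

**Theorem 2.** *Under Assumption A there is a constant $C_0=C_0(B)$ with the following property. Take any $\delta$-valid completion, any $j\in\{1,\dots,m\}$ and any $\varepsilon>0$. There is a certifier on $m-j$ units that answers exactly on the event $\{T\le m-j\}$ and is $(\varepsilon,\eta)$-honest with*
$$\eta=C_0\Big(\delta+\frac{\sqrt{\delta m}}{j\,\varepsilon}\Big).$$

For example, radius $\delta^{1/4}\sqrt m/j$ comes with error probability at most $2C_0\delta^{1/4}$.

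The proof follows the log posterior probability of the true population. If the population is known only to accuracy $\varepsilon$, then $j$ more units raise this quantity by about $j\varepsilon^2$, while its fluctuations are of order at most $\sqrt m\,\varepsilon$. Synthetic units cannot raise it, so their use becomes visible once $j\varepsilon\gg\sqrt m$. We must make this argument hold on an arbitrary stopping event, for populations that are learned at different and irregular speeds.

*Proof.* Put
$$n=m-j,\qquad S=\{T\le n\}\in\mathcal F_n,\qquad A=\frac{j\varepsilon}{\sqrt{\delta m}}.$$
We may assume $A\ge b$, since otherwise the claim is trivial for $C_0\ge b$.

Draw $P$ from a finitely supported prior $\pi$. Symbols $\mathbb E$ and $\Pr$ without a subscript include this draw. Let $\pi_l$ be the posterior given $\mathcal F_l$, which depends only on $W_1,\dots,W_l$. Let $f_l=\sum_P\pi_l(P)\,p\in\mathcal D$ be the predictive density, so that
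$$\pi_{l+1}(P)=\pi_l(P)\,\frac{p(W_{l+1})}{f_l(W_{l+1})}.\tag{3}$$
For a given $P$ in the support of $\pi$, write $u_l=\log\pi_l(P)$.

**Step 1: on $S$, the last $j$ units have little value.** Consider finitely many actions and a loss $L(P,a)$ with values in an interval of length $c$. Put $r_l=\min_a\sum_P\pi_l(P)L(P,a)$. We claim that
$$\mathbb E\big[1_S(r_n-r_m)\big]\le c\,\delta.\tag{4}$$
Let $a^*(W_1,\dots,W_m)$ attain $r_m$. Validity gives $\mathbb E L(P,a^*(\widetilde W))\le\mathbb E r_m+c\delta$. The action $a^*(\widetilde W)$ is $\mathcal F_n$-measurable on $S$ and $\mathcal F_m$-measurable everywhere. Its expected loss is therefore at least $\mathbb E[1_Sr_n]+\mathbb E[1_{S^c}r_m]$. Subtracting proves (4).

**Step 2: a bound on prediction errors.** Assign to each $P$ a deterministic interval $I_P$ of finite positive length, and define
$$\delta_P=\frac1{|I_P|}\,\mathbb E_P\Big[1_S\sum_{l=n}^{m-1}1\{[u_l-b,u_l+b]\subset I_P\}\,\|p-f_l\|^2\Big].$$
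We claim that for every choice of intervals,
$$\sum_P\pi(P)\,\delta_P\le4B^3\delta.\tag{5}$$

Fix numbers $\gamma_P>0$. An action is a subset $H$ of the support of $\pi$ with $\sum_{P'\in H}\gamma_{P'}\le1$. Its loss is
$$L(P,H)=\sum_{P'\in H}\gamma_{P'}-1\{P\in H\}\in[-1,1].$$
The set $\{P:\pi_l(P)>\gamma_P\}$ is feasible and optimal, so $r_l=-\sum_P(\pi_l(P)-\gamma_P)_+$. Apply (4), and average each $\log\gamma_P$ uniformly over $I_P$. This gives
$$\sum_P\mathbb E\big[1_S\{\varphi_P(\pi_m(P))-\varphi_P(\pi_n(P))\}\big]\le2\delta,\qquad \varphi_P(x)=\frac1{|I_P|}\int_{I_P}(x-e^v)_+\,dv.\tag{6}$$

The function $\varphi_P$ is convex, with $\varphi_P''(x)=1/(|I_P|x)$ when $\log x$ is interior to $I_P$. Under the joint law, $\pi_l(P)$ is a martingale. Hence every increment of $\varphi_P(\pi_l(P))$ has nonnegative conditional mean.

By (3), $\pi_{l+1}(P)/\pi_l(P)$ lies in $[B^{-2},B^2]$ and has conditional variance $\chi^2(p\|f_l)$. When $[u_l-b,u_l+b]\subset I_P$, Taylor's formula and (1) therefore give
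$$\mathbb E\big[\varphi_P(\pi_{l+1}(P))-\varphi_P(\pi_l(P))\mid\mathcal F_l\big]\ge\frac{\pi_l(P)\,\|p-f_l\|^2}{2B^3|I_P|}.$$
Multiply by $1_S$ and sum over $n\le l<m$. Since $\mathbb E[\pi_l(P)V]=\pi(P)\mathbb E_PV$ for $\mathcal F_l$-measurable $V\ge0$, inequality (6) yields (5).

**Step 3: two times at which $u_l$ is concentrated.** Fix $P$ and put $F(l)=\mathbb E_Pu_l$. By (3),
$$F(l)-F(l-1)=\mathbb E_P\,\mathrm{KL}(p\|f_{l-1})\in[0,b].$$
For $i\le l$, let $u_l^{(i)}$ and $f_l^{(i)}$ be computed with $W_i$ omitted. Bayes' formula gives $u_l-u_l^{(i)}=\log\{p(W_i)/f_l^{(i)}(W_i)\}$. The inequality of Efron and Stein [1981], followed by (1), gives
$$\mathrm{Var}_P(u_l)\le\sum_{i\le l}\mathbb E_P(u_l-u_l^{(i)})^2\le4B^4m\,\{F(l)-F(l-1)\}.\tag{7}$$

Put $g=\lfloor j/3\rfloor$ and $\Lambda_0=Am/j$, so that $\Lambda_0\ge A\ge b$. We claim that there are deterministic times $s\in[n,n+g]$ and $t\in[m-g,m]$, depending on $P$, such that
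$$\mathrm{Var}_P(u_s)+\mathrm{Var}_P(u_t)\le C\Lambda^2/A,\qquad\text{where }D=F(t)-F(s),\quad\Lambda=\Lambda_0+D.\tag{8}$$

If $j\le2$, take $s=n$ and $t=m$. Both variances are at most $4B^4mb$, while $\Lambda^2/A\ge bm/4$.

If $j\ge3$, put $x_l=\Lambda_0+F(l)-F(m-g)$ for $l\ge m-g$, and $y_l=\Lambda_0+F(n+g)-F(l)$ for $l\le n+g$. Comparison with the increments of $1/x_l$ and $1/y_l$ gives
$$\sum_{l=m-g+1}^m\frac{x_l-x_{l-1}}{x_l^2}\le\frac1{\Lambda_0},\qquad\sum_{l=n+1}^{n+g}\frac{y_{l-1}-y_l}{y_{l-1}^2}\le\frac1{\Lambda_0}.$$
Let $t$ and $s$ index the smallest terms of the two sums. We have $x_t\le\Lambda$ and $y_{s-1}\le y_s+b\le2\Lambda$. Thus the increments of $F$ at $s$ and at $t$ are at most $4\Lambda^2/(g\Lambda_0)$. Since $m/(g\Lambda_0)\le5/A$, inequality (7) proves (8).

**Step 4: an estimator from the full trial.** Continue to work under $P$. Put $\kappa_l=\mathrm{KL}(p\|f_l)$ and
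$$N_l=u_l-u_s-\sum_{i=s}^{l-1}\kappa_i,\qquad s\le l\le t.$$
This is a martingale, and (1) gives $\mathbb E_PN_t^2\le4B^4D\le4B^4\Lambda^2/A$. Let $G_P$ be the event that
$$|u_s-F(s)|,\qquad|u_t-F(t)|,\qquad\max_{s\le l\le t}|N_l|$$
are all at most $\Lambda/16$. By (8) and the inequalities of Chebyshev and Doob, $\Pr_P(G_P^c)\le C/A$.

On $G_P$, the sum $\sum_{l=s}^{t-1}\kappa_l$ is within $3\Lambda/16$ of $D$. Its terms are nonnegative, so $u_l\in[F(s)-\Lambda,F(s)+2\Lambda]$ for all $s\le l\le t$. Choose $I_P=[F(s)-2\Lambda,F(s)+3\Lambda]$ in Step 2. Because $b\le\Lambda$,
$$\mathbb E_P\Big[1_{S\cap G_P}\sum_{l=s}^{t-1}\|p-f_l\|^2\Big]\le5\Lambda\,\delta_P.\tag{9}$$

Define an estimator, which does not depend on the fixed $P$, by
$$\bar p=\frac1{j-2g}\sum_{l=n+g}^{m-g-1}f_l\in\mathcal D.$$
There are two cases.

- If $D>\Lambda_0$, then $D>\Lambda/2$. On $G_P$ we then have $B\sum_{l=s}^{t-1}\|p-f_l\|^2\ge\sum_{l=s}^{t-1}\kappa_l\ge\Lambda/4$. By (9), $\Pr_P(S\cap G_P)\le20B\delta_P$.
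- If $D\le\Lambda_0$, then $\Lambda\le2Am/j$. Convexity, $j-2g\ge j/3$ and (9) give $\mathbb E_P[1_{S\cap G_P}\|\bar p-p\|^2]\le30Am\,\delta_P/j^2$.

Use Markov's inequality in the second case, and average over $P$ with (5). By the choice of $A$,
$$\Pr\big(S,\ \|\bar p-p\|>\varepsilon\big)\le\frac CA+C\delta+\frac{CAm\delta}{j^2\varepsilon^2}\le C\Big(\delta+\frac1A\Big).\tag{10}$$

**Step 5: removing the extra units and the prior.** Apply (4) with actions $f\in\mathcal D$ and loss $1\{\|f-p\|>\varepsilon\}$. Only finitely many loss vectors occur on the support of $\pi$, so finitely many actions suffice. The left side of (10) bounds $\mathbb E[1_Sr_m]$. Hence, for every finitely supported prior, some estimator $\hat p(W_1,\dots,W_n)$ satisfies
$$\Pr(S,\ \|\hat p-p\|>\varepsilon)\le C_0(\delta+1/A).\tag{11}$$

Give $\mathcal D$ the weak topology of $L^2(\nu)$. It is then compact and metrizable, and the loss is lower semicontinuous. We use a standard fact from decision theory [Strasser, 1985, Le Cam, 1986]. The Markov kernels $\Gamma$ from $(\mathcal W^n,\nu^n)$ to a compact metric space form a compact convex set, in the topology generated by the maps $\Gamma\mapsto\iint h(w)c(f)\Gamma(w,df)\nu^n(dw)$ with $h$ integrable and $c$ continuous.

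The function $a(w)=\Pr(S\mid(W_1,\dots,W_n)=w)$ does not depend on $P$. The risk
$$\int a(w)\,\Gamma\big(w,\{f:\|f-p\|>\varepsilon\}\big)\,P^n(dw)$$
is affine and lower semicontinuous in $\Gamma$. By the minimax theorem, the minimum over $\Gamma$ of its supremum over $P$ equals the supremum of the Bayes risks over finitely supported priors. By (11), one kernel has risk at most $C_0(\delta+1/A)$ for every $P\in\mathcal P$. Answer with this kernel on $S$, and abstain otherwise. □

### 3.3 Optimal Savings

Let $\mathcal G\subset\mathcal P$ be any set of populations on which we want savings. It might consist of the populations that the LLM approximates under some prompt or after fine-tuning.

Let $J^*(m,\delta)$ be the largest $j$ for which some $\delta$-valid completion has $\Pr_P(T\le m-j)\ge1/2$ for all $P\in\mathcal G$. Let $\rho(n,\eta)$ be the infimum of the radii $\varepsilon$ for which some $(\varepsilon,\eta)$-honest certifier on $n$ units answers with probability at least $1/2$ for all $P\in\mathcal G$. Validity and honesty are still required on all of $\mathcal P$.

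**Corollary 3.** *Under Assumption A, for every $\mathcal G$ and every $\eta\ge2C_0\delta$,*
$$\min\Big\{\frac m2,\ \frac{\delta\sqrt m}{\sqrt{8B}\,\rho(\lfloor m/2\rfloor,\delta/2)}\Big\}-1\ \le\ J^*(m,\delta)\ \le\ \frac{2C_0\sqrt{\delta m}}{\eta\,\rho(m,\eta)}.$$

*Proof.* For the lower bound, apply Proposition 1 with $n=\lfloor m/2\rfloor$ and the largest integer $j$ strictly below the minimum. For the upper bound, if $J^*\ge1$, apply Theorem 2 with $j=J^*$ and $\varepsilon=2C_0\sqrt{\delta m}/(j\eta)$. □

**Remark 1.** Suppose $\mathcal G=\{P_0\}$, where $P_0$ is the law of an LLM-generated unit. Then $\rho$ is a goodness-of-fit testing radius, up to a factor of two and a change of error levels. A test gives a certifier that answers $p_0$ on acceptance. A certifier gives a test that accepts when the answer is within $\varepsilon$ of $p_0$. The value of a perfect simulator is therefore set by the largest error that the real data could fail to detect.

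**Remark 2.** Without some restriction on $\mathcal P$, savings can be impossible. Suppose $\mathcal P$ contains all laws and $P_0$ is nonatomic. Let $P$ be uniform on $M$ independent draws from $P_0$. Averaged over these draws, $P^m$ is within $m^2/M$ of $P_0^m$. A real trial consists of $m$ distinct support points with probability at least $1-m^2/M$. A completion with $T<m$ almost surely cannot produce that many. Letting $M\to\infty$ gives $\Pr_{P_0}(T<m)\le\delta$.

## 4 Applications

We now work out three A/B testing settings. The proofs are in the Appendix.

**Parallel Click Experiments.** Each user is assigned uniformly to one of $k\ge2$ arms, for example those of $k/2$ parallel tests. The record consists of the arm and a click indicator. The click rates are $\theta\in[q,4q]^k$, where $q\le1/8$ may be very small. Assumption A holds with $B=2$, taking $\nu$ to have all rates equal to $2q$.

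The LLM simulates users with rates $\theta^0\in[2q,3q]^k$. Define
$$\sigma^2=\frac{2q(1-2q)k}{m},\qquad\mathrm{err}(\theta)=\frac{|\theta-\theta^0|}{\sigma\sqrt k},\qquad\Psi(\alpha)=k^{1/4}+\sqrt k\,\min\{\alpha,1\}.$$
Here $\sigma$ is the standard error of one arm's rate in the full trial, at the reference rate. Thus $\mathrm{err}$ is the LLM's root mean square error, measured in standard errors.

**Theorem 4.** *In this model, suppose $mq\ge k$.*

1. *For each $\delta$ there are $c_\delta>0$, depending only on $\delta$, and a $\delta$-valid completion such that, under every $\theta$, with probability at least $1-\delta/2$,*
$$m-T\ge\big\lfloor c_\delta\,m/\Psi(\mathrm{err}(\theta))\big\rfloor.$$
2. *There are absolute constants $\delta_0,C>0$ such that the following holds for $\delta\le\delta_0$ and $\alpha\ge0$. If a $\delta$-valid completion saves at least $j$ subjects with probability at least $1/2$ whenever $\mathrm{err}(\theta)\le\alpha$, then*
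$$j\le C\sqrt\delta\,m/\Psi(\alpha).$$

For small fixed $\delta$ this gives three regimes.

| LLM error $\alpha$, in standard errors | Order of the fraction of subjects replaced |
|---|---|
| $\alpha\le k^{-1/4}$ | $k^{-1/4}$ |
| $k^{-1/4}\le\alpha\le1$ | $1/(\alpha\sqrt k)$ |
| $\alpha\ge1$ | $k^{-1/2}$ |

The last order is attained by estimating the rates from real users alone. To guarantee a better one, the LLM must be more accurate than the trial it is meant to shorten.

**Rich Covariates.** Now let $X$ have a known nonatomic law, as with an unlimited supply of correctly distributed user profiles. Let $Z$ be an independent fair coin. The click rate $\theta(x,z)\in[q,4q]$ is any measurable function, and the LLM predicts $\theta^0(x,z)\in[2q,3q]$.

**Proposition 5.** *In this model, suppose $q\le1/8$ and $mq\ge1$. A $\delta$-valid completion that uses no LLM can always save $\lfloor\delta\sqrt{m/q}/3\rfloor$ subjects. For $\delta\le\delta_0$, a $\delta$-valid completion that saves at least $j$ subjects with probability at least $1/2$ under $\theta^0$ has $j\le C\sqrt{\delta m/q}$.*

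For fixed $\delta$, even a perfect LLM improves the savings here by at most a constant factor.

**The Exact Trade-off.** Consider $K$ parallel tests with Gaussian errors of known variance. One unit is a round containing one standardized treatment contrast per test, so $W_i\sim\mathcal N(\theta,I_K)$ with $\theta\in\mathbb R^K$ unrestricted. Center the data so that the LLM predicts $\theta=0$. Assumption A fails in this model, and we argue directly. Let $\Phi$ be the standard normal distribution function.

**Theorem 6.** *Fix $a\in(0,1)$ and $t>0$. Let $K\to\infty$, with $m$ and $j$ varying so that $K^{1/4}j/m\to t$. Let $\delta_K^*$ be the infimum of the $\delta$ for which some $\delta$-valid completion has $\Pr_{\theta=0}(T\le m-j)\ge a$. Then*
$$\delta_K^*\ \longrightarrow\ \sup_{\mu>0}\ \Phi\Big(\Phi^{-1}(a)-\frac\mu{\sqrt2}\Big)\Big\{2\Phi\Big(\frac{t\sqrt\mu}4\Big)-1\Big\}.$$

The first factor is the chance of overlooking an LLM error of squared size $\mu\sqrt K/m$. The second is the damage done when it is overlooked. For $a=1/2$ and $t=1$, the limit is about $0.05$.

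## 5 Related Work

**Prediction-powered inference** corrects model predictions with real outcomes [Angelopoulos et al., 2023]. Shankar and Fiterau [2024] optimize the correction for A/B tests, and Mani et al. [2025] compute the finite-sample cost of tuning a linear correction. These results compare particular estimators, and they are consistent with ours. An analyst holding the full trial could apply the same correction, and (2) protects that analyst too. We do not study releases that omit information observed on the real units.

**Additional observations and sample amplification** are the closest earlier topics. Le Cam [1974] and Mammen [1986] bound the information in a fixed number of extra observations. Axelrod et al. [2020] find that $n$ samples can be enlarged by order $n/\sqrt k$ for $k$ categories or $k$ Gaussian means. Axelrod et al. [2022] derive amplification from learning in $\chi^2$ divergence and from sufficiency, and they prove lower bounds for product models and further examples. Our constructions adapt their two methods. These works fix the number of real units and take a worst case over populations. Theorem 2 instead constrains the stopping event under each population, which is where an untrusted LLM can help.

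**Honest confidence sets** are limited by both testing and estimation rates [Li, 1989, Baraud, 2004, Robins and van der Vaart, 2006]. The fourth root in Theorem 4 is familiar from that literature. Our contribution is the reduction showing that the same limits bind every use of synthetic units. We also borrow random-sign alternatives from Ingster [1987] and Paninski [2008], averaged predictive densities from Yang and Barron [1999], and thresholding of log posterior ratios from converse arguments in information theory [Verdú and Han, 1994].

**External and synthetic data** have long been pooled with trials after a compatibility test [Viele et al., 2014]. Kopp-Schneider et al. [2020] show that strict type I error control typically rules out power gains from such borrowing. Dale et al. [2026] observe that data synthesized from a sample add no Fisher information to it. Our results quantify the savings that remain under a positive tolerance.

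## 6 Conclusion

For i.i.d. trials with bounded likelihood ratios, synthetic units can replace about $j$ subjects precisely when the real data can certify the population to accuracy about $\sqrt m/j$, in the sense of Corollary 3. An LLM helps because checking a proposed population can be easier than estimating one. In parallel click experiments this raises the replaceable fraction from order $k^{-1/2}$ to at most order $k^{-1/4}$. The sharp dependence on $\delta$ in general models remains open, as does the case of adaptive treatment assignment.

## A Proofs

### Proof of Theorem 4

In this model, $\sqrt m\,\|p_\theta-p_{\theta'}\|=|\theta-\theta'|/\sigma$.

*Part 1.* Take $n=\lfloor m/2\rfloor$. For a user $i$ in arm $c$, let $V_i\in\mathbb R^k$ have entry $k(Y_i-\theta_c^0)$ at $c$ and zeros elsewhere. Its mean is $h=\theta-\theta^0$, and its covariance satisfies $\Sigma\preceq6kqI\preceq4m\sigma^2I$. Put
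$$\Delta=\frac{|h|^2}{\sigma^2},\qquad U=\frac1{\sigma^2n(n-1)}\sum_{i\ne l}\langle V_i,V_l\rangle.$$
Then $\mathbb EU=\Delta$ and
$$\mathrm{Var}(U)=\frac1{\sigma^4}\Big\{\frac{4h^\top\Sigma h}n+\frac{2\,\mathrm{tr}\,\Sigma^2}{n(n-1)}\Big\}\le C(\Delta+k).$$
Let $\hat\theta$ be the projection of $\theta^0+n^{-1}\sum_iV_i$ onto $[q,4q]^k$, so that $\mathbb E|\hat\theta-\theta|^2\le Ck\sigma^2$. By the inequalities of Chebyshev and Markov, there is $C_\delta\ge1$ such that, with probability at least $1-\delta/2$,
$$|U-\Delta|\le\Delta/2+C_\delta\sqrt k,\qquad|\hat\theta-\theta|^2\le C_\delta k\sigma^2.\tag{12}$$

Define
$$R^2=\min\{2U_++2C_\delta\sqrt k,\ C_\delta k\}\ge1.$$
Take $\hat p=p_{\theta^0}$ if the first term is the minimum, and $\hat p=p_{\hat\theta}$ otherwise. On (12) we have $\|\hat p-p_\theta\|\le R/\sqrt m$.

Run Algorithm 1 with $J=\lfloor\delta m/(4R)\rfloor$. By Proposition 1, its error is at most $\delta/2+\delta/2$. On (12), $R^2\le\min\{3\Delta+4C_\delta\sqrt k,\ C_\delta k\}$. Since $\Delta=k\,\mathrm{err}(\theta)^2$, the claimed saving follows.

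*Part 2.* Assume $j\ge1$. For each $x>0$, Theorem 2 gives a certifier of radius $x/\sqrt m$ and error probability
$$\eta(x)=C_0\{\delta+\sqrt\delta\,m/(jx)\}.$$
It answers with probability at least $1/2$ whenever $\mathrm{err}(\theta)\le\alpha$. Take $\delta_0=1/(10C_0)$. Then $\eta(x)\ge1/5$ implies $j\le10C_0\sqrt\delta\,m/x$. We prove $\eta(x)\ge1/5$ for two values of $x$.

Let $\theta^\omega=\theta^0+\lambda\sigma\omega$, with $\omega$ uniform on $\{-1,1\}^k$ and $\lambda\le1/2$. These rates belong to the model because $\sigma^2\le2q^2$. The one-unit likelihood ratios $L_\omega$ with respect to $\theta^0$ satisfy
$$\mathbb E_{\theta^0}[L_\omega L_{\omega'}]=1+\sum_cd_c\omega_c\omega'_c,\qquad d_c=\frac{\lambda^2\sigma^2}{k\theta_c^0(1-\theta_c^0)}\le\frac{\lambda^2}m.$$
Use $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$. For at most $m$ units, the mixture over $\omega$ then has $\chi^2$ divergence from the law under $\theta^0$ at most
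$$\exp\Big(\frac{m^2}2\sum_cd_c^2\Big)-1.\tag{13}$$

First take $\lambda=k^{-1/4}/2$ and $x=k^{1/4}/5$. Then (13) is at most $e^{1/32}-1$, so the total variation distance is below $1/10$. Consider the event that the certifier answers within $x/\sqrt m$ of $p_{\theta^0}$. It has probability at least $1/2-\eta(x)$ under $\theta^0$. It has probability at most $\eta(x)$ under each $\theta^\omega$, because $\lambda\sqrt k>2x$. Hence $\eta(x)\ge1/5$. This already proves the claim if $k<19$ or $\alpha=0$.

Otherwise take $\lambda=\min\{\alpha,1\}/4$ and $x=\lambda\sqrt k/5$. Every $\theta^\omega$ has $\mathrm{err}(\theta^\omega)\le\alpha$, so the certifier answers correctly with probability at least $1/2-\eta(x)$. Two sign vectors whose densities lie in one ball of radius $x/\sqrt m$ differ in at most $k/25$ places. By Hoeffding's inequality, such a ball has prior mass at most $e^{-0.4k}$. The mutual information between $\omega$ and the data is at most $m\sum_cd_c\le k/16$. Fano's inequality bounds the probability of a correct answer by
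$$\frac{k/16+\log2}{0.4k}\le\frac14.$$
Thus $\eta(x)\ge1/4$. Combining the two values of $x$ completes the proof. □

### Proof of Proposition 5

Let $\nu$ have constant click rate $2q$. Every density in the model satisfies $\|p-1\|^2\le8q/3$. Proposition 1 with $n=0$ and $\hat p=1$ gives the first claim.

For the second, split the space of $(X,Z)$ into $k$ cells of equal probability. Perturb $\theta^0$ by an independent sign times $q$ on each cell. Every perturbed density is at distance at least $\sqrt{q/2}$ from $p_{\theta^0}$. The bound (13) applies with $d_c\le q/k$, and it tends to zero as $k\to\infty$. As in the preceding proof, a certifier of radius $\sqrt q/4$ that answers with probability at least $1/2$ under $\theta^0$ must have $\eta\ge1/5$. Theorem 2 gives the claim. □

### Proof of Theorem 6

Put $n=m-j$, $z=\Phi^{-1}(a)$ and
$$\xi_l=l^{-1/2}\sum_{i\le l}W_i=\sqrt l\,\theta+\zeta_l,\qquad\zeta_l\sim\mathcal N(0,I_K).$$
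Let $c_K$ be the $a$-quantile of $\chi_K^2$, and let $H=\{x:|x|^2\le c_K\}$.

*Upper bound.* Stop at $T=n$ if $\xi_n\in H$, and at $T=m$ otherwise. Draw $\widetilde W$ from the conditional law of $m$ units given that their standardized sum equals $\xi_T$. By sufficiency, this law does not depend on $\theta$, and the error equals the total variation distance between $\xi_T$ and $\xi_m$. That distance is at most $\Pr_\theta(\xi_n\in H)$. It is also at most
$$\tfrac12\,\mathbb E_\theta\big[1_H(\xi_m)\,|e^{-s_KV-s_K^2/2}-1|\big]+\Pr\nolimits_\theta\{1_H(\xi_n)\ne1_H(\xi_m)\},\tag{14}$$
where $s_K=(\sqrt m-\sqrt n)|\theta|$ and $V$ is the coordinate of $\zeta_m$ along $\theta$. The first term is zero when $\theta=0$.

Take any sequence of parameters, and pass to a subsequence with $m|\theta|^2/\sqrt K\to\mu\in[0,\infty]$. If $\mu=\infty$, Chebyshev's inequality gives $\Pr_\theta(\xi_n\in H)\to0$. Otherwise $s_K\to s=t\sqrt\mu/2$, and for $l\in\{n,m\}$,
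$$\frac{|\xi_l|^2-K}{\sqrt{2K}}=\frac{|\zeta_l|^2-K}{\sqrt{2K}}+\frac\mu{\sqrt2}+o_P(1).$$
The two statistics differ by $o_P(1)$, since $\mathrm{Var}(|\zeta_n|^2-|\zeta_m|^2)=4Kj/m$. They converge to $\mathcal N(\mu/\sqrt2,1)$. They are asymptotically independent of $V$, because removing one coordinate changes them by $o_P(1)$. So (14) tends to $\Phi(z-\mu/\sqrt2)\{2\Phi(s/2)-1\}$, as required.

*Lower bound.* Fix $\mu>0$, and put $v=\mu/\sqrt K$ and $s=t\sqrt\mu/2$. Give $h=\sqrt m\,\theta$ the prior $\mathcal N(0,vI_K)$. Consider any $\delta$-valid completion for which $S=\{T\le n\}$ has probability at least $a$ at $\theta=0$.

On $\mathcal F_n$, the likelihood ratio of the mixture with respect to $\theta=0$ increases with $|\xi_n|^2$. The Neyman–Pearson lemma gives
$$\Pr(S)\ge\Pr\{(1+vn/m)\chi_K^2\le c_K\}\to\Phi(z-\mu/\sqrt2).\tag{15}$$

Define the set
$$M_h=\Big\{x:\ \big||x|^2-K\big|\le K^{2/3},\ \ \langle h,x\rangle>vK-\tfrac s2\sqrt{vK}\Big\}.$$
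Since $\xi_m=h+\zeta_m$ and $|h|^2=vK+O_P(1)$, we have $\Pr(\xi_m\in M_h)\to\Phi(s/2)$.

Let $T'=n$ on $S$ and $T'=m$ otherwise, and put $\beta=T'/m$. The standardized sum $\tilde\xi$ of the released data is $\mathcal F_{T'}$-measurable, and
$$h\mid\mathcal F_{T'}\sim\mathcal N\Big(\frac{v\sqrt\beta}{1+v\beta}\,\xi_{T'},\ \frac v{1+v\beta}I_K\Big).$$
Also $|\xi_{T'}|^2=K+O_P(\sqrt K)$. Suppose $\tilde\xi$ satisfies the norm constraint in $M_h$. Then $\langle h,\tilde\xi\rangle$ is conditionally Gaussian with variance $vK(1+o(1))$. By Cauchy–Schwarz, its conditional mean is at most $\sqrt\beta\,vK+o_P(\sqrt{vK})$.

On $S$ we have $(1-\sqrt\beta)\sqrt{vK}\to s$, and off $S$ we have $\beta=1$. Therefore
$$\Pr(\tilde\xi\in M_h)\le\Pr(S)\,\Phi(-s/2)+\Pr(S^c)\,\Phi(s/2)+o(1).$$
Validity holds for each $h$, and hence on average over the prior. It follows that $\delta\ge\Pr(S)\{2\Phi(s/2)-1\}-o(1)$. Combine this with (15) and take the supremum over $\mu$. □
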